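\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Existence and non-uniqueness of local Knothe--Rosenblatt processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Jamison's theorem, two probability measures are joined by exactly one h-path process, even if Schr\"odinger's problem has infinite value. We study the same question for the Knothe--Rosenblatt process with quadratic cost and Brownian noise. A continuous process on $[0,1]$ is called a local Knothe--Rosenblatt process if it is a Knothe--Rosenblatt process on $[0,T]$ for every $T<1$. We prove that any two probability measures on $\R^d$, $d\ge2$, with finite first moments are joined by such a process, provided the first coordinate of the terminal measure has a continuous density. The conditional distributions need no regularity. The drift is a smooth solution of a triangular Burgers system, and the process is an almost sure uniform limit of Knothe--Rosenblatt processes. We also prove that uniqueness fails for every such pair of measures: there are infinitely many of these processes. On the two-dimensional cylinder, both results hold with a square integrable displacement of the angular coordinate.
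\end{abstract}

\section{Introduction}\label{sec:1}

Let $d\ge2$. A map on $\R^d$ is called \emph{triangular} if its component with index $k$ depends only on the first $k$ coordinates. For $\mu$ in the set $\mathcal P(\R^d)$ of Borel probability measures, let $\mu_k$ be the law of the first $k$ coordinates. An absolutely continuous $\mu$ is sent to any $\nu\in\mathcal P(\R^d)$ by an essentially unique triangular map whose $k$th component is nondecreasing in the $k$th coordinate. This is the Knothe--Rosenblatt rearrangement \cite{Kn,Ro}. It arises from $d$ successive transport problems, each of which moves one coordinate and keeps the coupling of the previous ones (see \cite{CGS,MF}).

The stochastic counterpart of one transport problem rests on the next theorem. Here $g_t$ is the centered Gaussian density with covariance $t$ times the identity.

\begin{theorem}[\cite{J74}, Theorem 3.2, for the Gaussian kernel]\label{thm1.1}
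For $\mu,\nu\in\mathcal P(\R^n)$, exactly one probability measure of the form $g_1(z-x){\bf n}_0(dx){\bf n}_1(dz)$, with $\sigma$-finite ${\bf n}_0$ and ${\bf n}_1$, has the marginals $\mu$ and $\nu$.
\end{theorem}

Joining $x$ to $z$ by a Brownian bridge gives the \emph{h-path process} from $\mu$ to $\nu$. It is a Markov process and solves
\begin{equation}\label{1.1}
dX(t)=D_x\log h(t,X(t))dt+dB(t),\qquad h(t,x):=\int g_{1-t}(z-x){\bf n}_1(dz),
\end{equation}
for $0<t<1$, where $B$ is a Brownian motion \cite{J75}. Schr\"odinger's problem is to minimize the energy $\frac12E\int|\beta|^2dt$ over the processes $dX=\beta dt+dB$ with these marginals. The h-path process is the minimizer when the value is finite (see \cite{MT}), and it exists whether or not the value is finite. The same applies on any time interval $[0,T]$.

Mikami \cite{M2010,M2012} introduced the Knothe--Rosenblatt process by solving such problems successively. We work with the quadratic cost and one-dimensional blocks, in the following form.

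\begin{definition}\label{def1.1}
Let $U$ be a continuous process on $[0,T]$ such that $dU=b(t,U)dt+dB$ on $(0,T)$, with $b(t,\cdot)$ triangular. We call $U$ a Knothe--Rosenblatt process (KRP) on $[0,T]$ if $U_1$ is an h-path process and, for $k=2,\dots,d$, the law of $(U_1,\dots,U_k)$ is the unique minimizer, with finite value, of
\begin{equation}\label{1.2}
\frac12E\int_0^T|\beta(t)|^2dt .
\end{equation}
The competitors are all continuous adapted processes $V=(V_1,\dots,V_k)$, on any filtered space with a Brownian motion $B$ and a progressively measurable $\beta$, that have the same marginals as $(U_1,\dots,U_k)$ at times $0$ and $T$ and satisfy
$$dV_j=b_j(t,V)dt+dB_j\quad(j<k),\qquad dV_k=\beta\,dt+dB_k,\qquad 0<t<T .$$
\end{definition}

Mikami and Feng \cite{MF} pointed out the lack of an existence theorem for the KRP. They turned to a system of entropy problems for the two endpoints, and proved an analog of Theorem \ref{thm1.1} for it: under continuity and convexity assumptions, its Euler equations have an essentially unique solution, even if the entropies are infinite. The path measure that they attach to this solution is a mixture of Brownian bridges, and it does not come from (\ref{1.2}).

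We ask whether Theorem \ref{thm1.1} has an analog for the KRP itself. One cannot insist on a finite energy up to time $1$. It may be infinite for all competitors, even if $\nu$ has a positive continuous density and finite entropy (Example \ref{ex2.2}). We therefore require optimality only before the terminal time.

\begin{definition}\label{def1.2}
A continuous process on $[0,1]$, with marginals $\mu$ and $\nu$ at times $0$ and $1$, is a local KRP from $\mu$ to $\nu$ if it is a KRP on $[0,T]$ for every $T<1$.
\end{definition}

\begin{remark}\label{rk1.1}
For Schr\"odinger's problem, this localization gives exactly Jamison's process. Indeed, let a continuous process on $[0,1]$ be an h-path process on each $[0,T]$, $T<1$. After normalization, the functions $h$ agree and define a positive solution of the backward heat equation on $(0,1)\times\R^n$. By Widder's theorem (see \cite{Ar}), it has the form in (\ref{1.1}). So the endpoint law is the one in Theorem \ref{thm1.1}.
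\end{remark}

We show that the existence part of Jamison's theorem carries over and that the uniqueness part fails. Suppose that $\mu$ and $\nu$ have finite first moments and that $\nu_1$ has a continuous density. Then there are infinitely many local KRPs from $\mu$ to $\nu$ (Theorem \ref{thm2.1}). This includes singular measures $\nu$, and it includes the marginals of Brownian motion itself. The drifts are smooth for $0<t<1$ and solve
\begin{equation}\label{1.3}
\partial_tb+\frac12\Delta b+\sum_{j=1}^db_j\partial_jb=0 .
\end{equation}
The drift in (\ref{1.1}) solves the same equation. Thus the marginals determine a gradient solution of (\ref{1.3}), but they do not determine a triangular one.

We are not aware of an earlier existence or non-uniqueness theorem of this kind. For $d=2$, the second equation of (\ref{1.3}) comes from the optimality system of a Schr\"odinger bridge whose control and noise channels differ; Bondar, Eldesoukey, Chen and Halder \cite{BECH} give a locally stable algorithm for such systems. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP} found a related phenomenon in martingale transport: in dimension at least two, a Bass martingale need not be optimal, and the optimizer is unstable.

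Our construction borrows several ideas. Adding ever faster oscillations to remove an error is the scheme of convex integration \cite{Na,DS}. Coiculescu and Palasek \cite{CP} obtained non-uniqueness of smooth Navier--Stokes solutions from scales that accumulate at one instant. That transport noise of small scale acts as a deterministic diffusion is known from \cite{Ga}, and the use of two copies in a common environment from \cite{BS}. Lemma \ref{lm3.6} combines the linear interpolation of \cite{DM} with the potential functions of Skorokhod embedding \cite{CW}. The main new step is Lemma \ref{lm3.3}. It changes an exact solution of (\ref{1.3}) near the terminal time and leaves its past almost unchanged.

The results are in section \ref{sec:2}, the lemmas in section \ref{sec:3}, and the proofs of the results in section \ref{sec:4}. The Appendix proves Example \ref{ex2.2} and two standard lemmas.

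\section{Main result}\label{sec:2}

We write the points of $\R^d$ as $(x,y)$, with $x\in\R$ and $y=(y_2,\dots,y_d)$. The symbol $\nabla$ is the gradient in $y$, and $\Delta$ is the full Laplacian. Our assumptions on $\mu,\nu\in\mathcal P(\R^d)$ are as follows.

\medskip\noindent
(A1) There is an open set $O\subset\R$ with $\nu_1(O)=1$ on which $\nu_1$ has a positive continuous density.

\noindent
(A2) $\int|y|\,d\mu+\int|y|\,d\nu<\infty$.

\medskip
Any $\nu_1$ with a continuous density satisfies (A1), and so does a uniform distribution on an interval.

From now on, $X$ is the one-dimensional h-path process from $\mu_1$ to $\nu_1$, $h$ is its function in (\ref{1.1}), and $b_1:=\partial_x\log h$. Let $Y(0)$ be conditionally independent of $X$ given $X(0)$, with $(X(0),Y(0))$ of law $\mu$. Let $W$ be an independent Brownian motion in $\R^{d-1}$, and let $(\mathcal F_t)$ be the filtration of $Y(0)$, $X$ and $W$. For $b=(b_1,u)$, $u=(u_2,\dots,u_d)$, equation (\ref{1.3}) becomes
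\begin{equation}\label{2.1}
\partial_tu+\frac12\Delta u+b_1\partial_xu+(u\cdot\nabla)u=0\quad\hbox{on }(0,1)\times\R^d .
\end{equation}

For a function $f$ of $(x,y)$, put $\|f\|_m:=\max_{|\alpha|\le m}\sup|\partial_y^\alpha f|$. These norms involve no derivative in $x$. A \emph{datum} is a continuous triangular map $f:O\times\R^{d-1}\to\R^{d-1}$ with $\|f\|_m<\infty$ for all $m$. A smooth triangular field $u$ on $(0,1)\times\R^d$ is \emph{regular} if $\sup_t\|u(t)\|_m<\infty$ for all $m$ and $u$ extends continuously to $\{1\}\times O\times\R^{d-1}$. Then $u(1)$ is a datum. A \emph{regular solution} is a regular field that solves (\ref{2.1}). There is exactly one for each datum (Lemma \ref{lm3.2}), and constants are examples. Define $Y^u$ by
\begin{equation}\label{2.2}
Y^u(t)=Y(0)+\int_0^tu(r,X(r),Y^u(r))dr+W(t),
\end{equation}
and let $\rho^u$ be the law of $(X(1),Y^u(1))$. For regular $u$, this law is absolutely continuous by (A1) and Girsanov's theorem.

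For measures $\rho,\rho'$ with first marginal $\nu_1$ and conditional laws $\rho_x,\rho_x'$, put
$$\dd(\rho,\rho'):=\int d_{BL}(\rho_x,\rho'_x)\nu_1(dx).$$
Here $d_{BL}(\rho_x,\rho_x')$ is the supremum of $\int f\,d(\rho_x-\rho'_x)$ over the $1$-Lipschitz functions with $|f|\le1$.

\begin{proposition}\label{pp2.1}
Assume (A1)--(A2). Let $T<1$, and let $u$ be a smooth triangular solution of (\ref{2.1}) with $\sup_{t\le T}\|u(t)\|_1<\infty$. Then $(X,Y^u)$ is a KRP on $[0,T]$. If $u$ is a regular solution, then $(X,Y^u)$ is a KRP on $[0,1]$.
\end{proposition}

\begin{theorem}\label{thm2.1}
Let $d\ge2$ and assume (A1)--(A2). Then there are infinitely many local KRPs from $\mu$ to $\nu$ with distinct laws. More precisely, let $u^0$ be any regular solution, and let $T<1$ and $\eps>0$. Then (\ref{2.1}) has a smooth triangular solution $u$ with the following properties.

\noindent
(i) $\sup_{t\le T}\|u(t)-u^0(t)\|_0\le\eps$, and $\sup_{t\le T'}\|u(t)\|_m<\infty$ for all $T'<1$ and all $m$.

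\noindent
(ii) Almost surely, $Y^u$ extends continuously to $t=1$, and $(X,Y^u)$ is a local KRP from $\mu$ to $\nu$.

\noindent
(iii) There are regular solutions $u^j$ such that $\dd(\rho^{u^j},\nu)\to0$ and the KRPs $(X,Y^{u^j})$ converge to $(X,Y^u)$ uniformly on $[0,1]$, almost surely.
\end{theorem}

Theorem \ref{thm2.1} gives no moment bound on the paths. One might suspect that such a bound would restore uniqueness. On the cylinder it does not.

Let $d=2$, $\T:=\R/2\pi\Z$ and $\mu,\nu\in\mathcal P(\R\times\T)$. In this setting, data and fields are required to be $2\pi$-periodic with mean zero in $y$. We take $Y(0)\in[0,2\pi)$ and define the real-valued process $Y^u$ by (\ref{2.2}). The marginals in Definitions \ref{def1.1}--\ref{def1.2} and the laws $\rho^u$ are taken modulo $2\pi$ in $y$.

\begin{theorem}\label{thm2.2}
Let $\mu,\nu\in\mathcal P(\R\times\T)$ and assume (A1). Then Proposition \ref{pp2.1} and Theorem \ref{thm2.1} hold on the cylinder. Moreover, $u$ can be chosen so that, with an absolute constant $C$,
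\begin{equation}\label{2.3}
E\Big[\sup_{0\le t\le1}|Y^u(t)-Y^{u^0}(t)|^2\Big]\le C\,\dd(\rho^{u^0},\nu)+\eps .
\end{equation}
In particular, infinitely many local KRPs from $\mu$ to $\nu$ satisfy $E\sup_t|Y^u(t)|^2<\infty$.
\end{theorem}

\begin{remark}\label{rk2.1}
The theorems do not select a canonical local KRP, and they say nothing about the energy on the whole of $[0,1]$. We do not know whether (A1) can be dropped, or whether square integrable paths can be obtained on $\R^d$ when $\mu$ and $\nu$ have finite second moments.
\end{remark}

\begin{example}\label{ex2.1}
Let $\mu=\delta_0$ and let $\nu$ be the standard Gaussian measure on $\R^d$. Brownian motion is the KRP on $[0,1]$. Apply Theorem \ref{thm2.1} with a constant $u^0$ and $\eps<|u^0|$. We obtain another local KRP with the same marginals. By (iii), it is a limit of KRPs on $[0,1]$ whose terminal laws tend to $\nu$ in the metric $\dd$. So the KRP is not continuous in its terminal law, even if the conditional laws given $x$ converge. In contrast, the measure in Theorem \ref{thm1.1} is continuous under weak convergence of the marginals \cite[Theorem 2.1]{M2021}.
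\end{example}

\begin{example}\label{ex2.2}
Let $d=2$, $\mu=\delta_0$ and $w(x):=\sum_{j\ge1}2^{-j/2}\cos(2^jx)$. Let $\nu$ have the density $g_1(x)g_1(y-w(x))$. This density is positive and continuous, with finite entropy and finite moments of all orders. There is no KRP on $[0,1]$ from $\mu$ to $\nu$ (see the Appendix), while Theorem \ref{thm2.1} applies.
\end{example}

\section{Lemmas}\label{sec:3}

Throughout this section we assume (A1). It is convenient to count time backward from $1$. We write $v[s]:=v(1-s,\cdot,\cdot)$ and, for $0\le r<s<1$,
\begin{equation}\label{3.1}
\begin{split}
Q_{s,r}f(x,y):=&\ E[f(X(1-r),y)\,|\,X(1-s)=x]\\
=&\ \frac1{h(1-s,x)}\int g_{s-r}(x-x')h(1-r,x')f(x',y)dx' .
\end{split}
\end{equation}
Here $h(1,\cdot)$ is the density of ${\bf n}_1$, and $Q_{s,s}$ is the identity. These operators are contractions for each $\|\cdot\|_m$. The closed $\varrho$-neighborhood of a set $K\subset\R$ is denoted by $K^\varrho$. The first two lemmas are proved in the Appendix.

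\begin{lemma}\label{lm3.1}
(i) The measure ${\bf n}_1$ has a density $h(1,\cdot)$ that is positive on $O$ and zero elsewhere. The function $h$ is positive and smooth on $(0,1)\times\R$ and continuous at each point of $\{1\}\times O$.

\noindent
(ii) Let $K$ be compact with $K^{2\varrho}\subset O$. There is a constant $C$ such that, for closed $\Sigma\subset K^\varrho$, $0<r\le\varrho$, $s\le1/2$ and $\dist(x,\Sigma)\ge r$,
$$P\big(X\hbox{ visits }\Sigma\hbox{ during }[1-s,1]\,\big|\,X(1-s)=x\big)\le Ce^{-r^2/(8s)} .$$
\end{lemma}

\begin{lemma}\label{lm3.2}
(i) Each datum belongs to exactly one regular solution $u$. For $T'<T<1$, $\sup_{t\le T'}\|u(t)\|_m$ is bounded in terms of $d$, $m$, $T-T'$ and $\sup_{t\le T}\|u(t)\|_0$.

\noindent
(ii) Let $u$ and $u+v$ be regular solutions, and put $|f|_*(x):=\sup_y|f(x,y)|$. For $0\le r\le s<1$,
\begin{align}
|v[s]|_*&\le\exp\Big(C\int_r^s\|u[\theta]\|_1d\theta\Big)\,Q_{s,r}|v[r]|_*,\label{3.2}\\
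\|v[s]\|_m&\le\exp\Big(C_m\int_0^s(\|u[\theta]\|_{m+1}+\|v[\theta]\|_1)d\theta\Big)\,\|v[0]\|_m .\label{3.3}
\end{align}
(iii) Let $\hat u$ be a regular field for which the left side of (\ref{2.1}) is a bounded function $R$. The regular solution $u$ with the same datum satisfies
\begin{equation}\label{3.4}
\|u[s]-\hat u[s]\|_0\le\exp\Big(C\int_0^s\|\hat u[\theta]\|_1d\theta\Big)\int_0^s\|R[\theta]\|_0d\theta .
\end{equation}
The constants depend only on $d$ and $m$.
\end{lemma}

We now set up the basic perturbation. Fix $k\in\{2,\dots,d\}$, a compact $K\subset O$, and $\varrho>0$ with $K^{2\varrho}\subset O$. Fix a continuous function $q(x,y_2,\dots,y_k)$ that vanishes for $x\notin K$ and has $\|q\|_m<\infty$ for all $m$. In Lemmas \ref{lm3.3}--\ref{lm3.4}, the constants $C$ and the required smallness of $\delta>0$ depend only on $d,h,K,\varrho$ and $q$. \emph{They do not depend on the solution that is perturbed.}

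For a large integer $n$ and $i\ge0$, put
$$\delta_i:=\delta^{(1.1)^i},\qquad s_i:=\delta_n^{5/2}\delta_i^{-2},\qquad\eps_i:=\delta_i/s_i,\qquad p_i:=2^{-i-2}.$$
One should think of $\delta_i$, $s_i$ and $\eps_i$ as a displacement, a duration and a velocity. They satisfy
\begin{equation}\label{3.5}
s_{i+1}=s_i\delta_i^{-0.2},\quad\eps_{i+1}=\eps_i\delta_i^{0.3},\quad s_{i+1}\eps_i=\delta_i^{0.8},\quad s_n=\eps_n=\delta_n^{1/2}.
\end{equation}
Since $\delta_i$ decays doubly exponentially, any given inequality $Cp_i^{-C}\le\delta_i^{-c}$, $c>0$, holds for all $i$ once $\delta$ is small. We use this without further comment.

Let $\ell=L_0$ and $L_i$, $1\le i<n$, be the integer powers of $2$ with
$$\sqrt{s_0}\le\ell<2\sqrt{s_0},\qquad\sqrt{s_i}\,\delta_i^{-0.01}\le L_i<2\sqrt{s_i}\,\delta_i^{-0.01}.$$
An \emph{$i$-cell} is an interval $[c,c+L_i]$ with $c\in L_i\Z$. Put $A_n:=\R$ and
$$A_i:=\{x:\dist(x,L_j\Z)\ge p_jL_j\hbox{ for }i\le j<n\},\qquad1\le i<n .$$
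For small $\delta$, the number $p_jL_j$ is a multiple of $L_{j-1}$. Hence $A_{i+1}$ is a union of $i$-cells. The set $A_1$ has period $L_{n-1}$ and density $\prod_{1\le j<n}(1-2p_j)$.

Let $\psi$ be the $1$-periodic extension of the fourth derivative of a nonzero function in $C_c^\infty((0,1))$. Then $\int_0^1x^j\psi\,dx=0$ for $j\le3$, and $\psi_\theta:=g_\theta*\psi$ decays exponentially as $\theta\to\infty$. We normalize $\psi$ by
\begin{equation}\label{3.6}
\prod_{j\ge1}(1-2p_j)\int_0^\infty\theta\,\|\psi_\theta\|^2_{L^2(0,1)}d\theta=1 .
\end{equation}
Let $e_k$ be the unit vector of the coordinate $y_k$, let $\bar x:=\ell\lfloor x/\ell\rfloor$, and define the datum
\begin{equation}\label{3.7}
\gamma_0(x,y):=\frac{\delta}{\ell^2}\,1_{A_1}(x)\,\psi\Big(\frac x\ell\Big)\frac{h(1,\bar x)q(\bar x,y)}{h(1,x)}\,e_k,\qquad\zeta_0[s]:=Q_{s,0}\gamma_0 .
\end{equation}

The linear evolution $\zeta_0$ dies out quickly as $s$ grows. The quadratic term of (\ref{2.1}), however, leaves a remainder that does not oscillate and that blows up as $n\to\infty$. We cancel it by further data, placed in the holes of $A_1$. There they hardly interact with the data already present, and this makes the corrections converge superlinearly.

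\begin{lemma}\label{lm3.3}
Let $\delta$ be small and let $u$ be a regular solution. For all large $n$ there is a regular solution $u+v$ such that
\begin{equation}\label{3.8}
\|v[s_n]\|_0\le\eps_n,\qquad\int_0^{s_n}\big\|v[s]-1_{\{s\le s_1\}}\zeta_0[s]\big\|_0ds\le C\delta^{1.05}.
\end{equation}
Moreover, $\int_0^{s_1}\|\zeta_0[s]\|_0ds\le C\delta$.
\end{lemma}

\begin{proof}
Let $M:=2000$. Take $n$ so large that $L_0+\dots+L_{n-1}\le\varrho$ and
\begin{equation}\label{3.9}
s_n\Big(1+\sup_t\|u(t)\|_{M+1}\Big)\le\delta_{n-1}^{1/2}.
\end{equation}
We record two facts for $0\le i<n$. First, the interpolation inequality $\|f\|_2\le C\|f\|_0^{1-2/M}\|f\|_M^{2/M}$ shows that
\begin{equation}\label{3.10}
\|f\|_0\le C\eps_i\delta_i^{-0.01}\ \hbox{ and }\ \|f\|_M\le C\eps_i\delta_i^{-5}\quad\hbox{imply}\quad\|f\|_2\le\eps_i\delta_i^{-0.02}.
\end{equation}
Second, for closed $\Sigma\subset K^\varrho$ and $r\le s$, Lemma \ref{lm3.1}, (ii) gives
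\begin{equation}\label{3.11}
Q_{s,r}1_\Sigma(x)\le\delta_i^{100}\quad\hbox{if}\quad
\begin{cases}
i\ge1,\ s\le s_i\hbox{ and }\dist(x,\Sigma)\ge p_iL_i/6,\hbox{ or}\\
s\le s_n\hbox{ and }x\notin K^{2\varrho}.
\end{cases}
\end{equation}

We construct data $\gamma_1,\dots,\gamma_{n-1}$. Put $\Gamma_i:=\gamma_0+\dots+\gamma_{i-1}$, with $\Gamma_0:=0$, and let $\Sigma_i$ be its closed support in $x$. Let $u+v_i$ be the regular solution with datum $u(1)+\Gamma_i$. We prove by induction that $\Sigma_i\subset A_i\cap K^{L_0+\dots+L_{i-1}}$ for $i\ge1$, and that
\begin{equation}\label{3.12}
\|\Gamma_i\|_M\le\eps_i\delta_i^{-4},\qquad\|v_i[s_i]\|_0\le\eps_i,\qquad\int_0^{s_i}\|v_i[s]\|_1ds\le\sum_{j<i}\delta_j^{1/2}.
\end{equation}
This is trivial for $i=0$, since $v_0=0$. Assume it for some $i<n$.

\smallskip\noindent
\emph{Step 1: the solution $v_i$ up to time $s_{i+1}$.}
By (\ref{3.2}) and (\ref{3.9}), $\|v_i[s]\|_0\le C\eps_i$ on $[s_i,s_{i+1}]$. As long as $s\le s_{i+1}$ and $\int_0^s\|v_i[\theta]\|_1d\theta\le1$, we get from (\ref{3.3}) and (\ref{3.10}) that
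\begin{equation}\label{3.13}
\|v_i[s]\|_M\le C\eps_i\delta_i^{-4},\qquad\hbox{and}\quad\|v_i[s]\|_2\le\eps_i\delta_i^{-0.02}\ \hbox{ if }s\ge s_i .
\end{equation}
The integral then grows by at most $\delta_i^{0.78}$ after $s_i$, so it stays below $1/2$. Hence (\ref{3.13}) holds up to $s_{i+1}$.

The field $v_i$ solves the backward equation of $X$ with the source
$$\tfrac12\Delta_yv_i+(u\cdot\nabla)v_i+(v_i\cdot\nabla)(u+v_i).$$
By (\ref{3.5}) and (\ref{3.9}),
\begin{equation}\label{3.14}
s_{i+1}\Big(1+\sup_t\|u(t)\|_1+\eps_i\delta_i^{-0.02}\Big)\eps_i\delta_i^{-0.02}\le2\eps_i\delta_i^{0.48}.
\end{equation}
Duhamel's formula therefore gives
\begin{equation}\label{3.15}
\|v_i[s]-Q_{s,s_i}v_i[s_i]\|_0\le C\eps_i\delta_i^{0.48},\qquad s_i\le s\le s_{i+1}.
\end{equation}

\smallskip\noindent
\emph{Step 2: the new datum.}
Let $i\ge1$. Call an $i$-cell $I=[c,c+L_i]$ \emph{active} if it meets $\Sigma_i$. Since $\Sigma_i\subset A_i$, an active cell lies in $A_{i+1}$. Its subinterval
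$$I^*:=[c+p_iL_i/3,\ c+2p_iL_i/3]$$
has distance at least $p_iL_i/3$ from $\Sigma_i$. We choose $\gamma_i$ supported in these subintervals, so that
\begin{equation}\label{3.16}
\int_I\pi(x)h(1,x)\gamma_i(x,y)dx=-\int_I\Big(\pi-\frac{s_i}2\pi''\Big)(x)\,h(1-s_i,x)\,v_i[s_i](x,y)dx
\end{equation}
for each active $I$, each $y$, and each polynomial $\pi$ of degree at most $3$.

To do so, fix $\phi_0,\dots,\phi_3\in C_c^\infty((1/3,2/3))$ dual to $1,z,z^2,z^3$. On $I$, let $h(1,x)\gamma_i(x,y)$ be the combination of the functions $\phi_j((x-c)/(p_iL_i))$ whose coefficients are determined by (\ref{3.16}). The function $h$ is bounded above and below on $[1/2,1]\times K^{2\varrho}$, and $s_i\le(p_iL_i)^2$. So $\gamma_i$ is a datum with $\|\gamma_i\|_m\le Cp_i^{-4}\|v_i[s_i]\|_m$ for all $m$.

For $i=0$ we use (\ref{3.7}), and the active cells are those on which $\gamma_0\not\equiv0$. Then (\ref{3.16}) holds because the moments of $\psi$ vanish. In both cases
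\begin{equation}\label{3.17}
\|\gamma_i\|_0\le Cp_i^{-4}\eps_i\le\eps_i\delta_i^{-0.01},\quad\|\gamma_i\|_M\le\eps_i\delta_i^{-4.01},\quad\|\gamma_i\|_2\le\eps_i\delta_i^{-0.02}.
\end{equation}
The same bounds hold for $\zeta_i[s]:=Q_{s,0}\gamma_i$. The support condition for $i+1$ is clear. The first bound of (\ref{3.12}) for $i+1$ follows from $\eps_{i+1}\delta_{i+1}^{-4}=\eps_i\delta_i^{-4.1}$.

\smallskip\noindent
\emph{Step 3: cancellation.} We claim that, for $s_i\le s\le s_{i+1}$,
\begin{equation}\label{3.18}
\|Q_{s,s_i}v_i[s_i]+\zeta_i[s]\|_0\le Cp_i^{-4}\eps_i\min(1,L_i^4/s^2)+\eps_i\delta_i .
\end{equation}
By (\ref{3.17}) we may assume $s\ge2L_i^2$. A point outside the active cells has distance at least $p_iL_i$ from $\Sigma_i$. There $|v_i[s_i]|_*\le C\eps_i\delta_i^{96}$, by (\ref{3.2}), (\ref{3.11}) and (\ref{3.12}). So we may replace $v_i[s_i]$ by its restriction to the active cells. By (\ref{3.11}) we then only need to consider $x\in K^{2\varrho}$, where $1/h(1-s,x)\le C$.

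Fix an active cell $I=[c,c+L_i]$, and let $\pi$ be the cubic Taylor polynomial of $g_s(x-\cdot)$ at $c$. Use Taylor's formula in space and time, the heat equation, and $s_i\le L_i^2\le s/2$. For $x'\in I$ this gives
\begin{align*}
|g_s(x-x')-\pi(x')|+\Big|g_{s-s_i}(x-x')-\Big(\pi-\frac{s_i}2\pi''\Big)(x')\Big|
\le C\frac{L_i^4}{s^2}\,\frac{e^{-(x-c)^2/(Cs)}}{\sqrt s}.
\end{align*}
Insert this in (\ref{3.1}). The polynomial parts cancel by (\ref{3.16}). Finally,
$$\sum_{c\in L_i\Z}L_i\,s^{-1/2}e^{-(x-c)^2/(Cs)}\le C,$$
and (\ref{3.18}) follows.

\smallskip\noindent
\emph{Step 4: the interaction is small.}
For $\hat u:=u+v_i+\zeta_i$, the left side of (\ref{2.1}) is
$$R=\tfrac12\Delta_y\zeta_i+(u\cdot\nabla)\zeta_i+(\zeta_i\cdot\nabla)(u+\zeta_i)+\big\{(v_i\cdot\nabla)\zeta_i+(\zeta_i\cdot\nabla)v_i\big\}.$$
For $s_i\le s\le s_{i+1}$, the term in braces is at most $C\eps_i^2\delta_i^{-0.04}$, by (\ref{3.13}) and (\ref{3.17}). For $s\le s_i$ the field $v_i$ is much larger, and we use the holes. We may assume $i\ge1$, and there are two cases.
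\begin{itemize}
\item If $\dist(x,\Sigma_i)\ge p_iL_i/6$, then $|v_i[s]|_*(x)\le C\eps_i\delta_i^{96}$. Interpolation in $y$ with (\ref{3.13}) gives $|\nabla v_i[s]|_*(x)\le C\eps_i\delta_i^{46}$.
\item Otherwise $x$ has distance at least $p_iL_i/6$ from the support of $\gamma_i$. By (\ref{3.11}), $\zeta_i[s]$ and $\nabla\zeta_i[s]$ are at most $C\eps_i\delta_i^{99}$ at $x$.
\end{itemize}
In both cases the term in braces is at most $\eps_i^2$. By (\ref{3.14}), $\int_0^{s_{i+1}}\|R[s]\|_0ds\le C\eps_i\delta_i^{0.48}$. Also $\int_0^{s_{i+1}}\|\hat u[s]\|_1ds\le3$. So (\ref{3.4}) yields
\begin{equation}\label{3.19}
\|(v_{i+1}-v_i-\zeta_i)[s]\|_0\le C\eps_i\delta_i^{0.48},\qquad0\le s\le s_{i+1}.
\end{equation}

\smallskip\noindent
\emph{Step 5: closing the induction.}
From (\ref{3.15}), (\ref{3.18}) and (\ref{3.19}),
\begin{equation}\label{3.20}
\|v_{i+1}[s]\|_0\le C\eps_i\big\{\delta_i^{-0.01}\min(1,L_i^4/s^2)+\delta_i^{0.48}\big\},\qquad s_i\le s\le s_{i+1}.
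\end{equation}
At $s=s_{i+1}$ the right side is at most $C\eps_i\delta_i^{0.35}\le\eps_{i+1}$. This is the second bound of (\ref{3.12}).

By (\ref{3.17}) and (\ref{3.19}),
\begin{equation}\label{3.21}
\|(v_{i+1}-v_i)[s]\|_0\le2\eps_i\delta_i^{-0.01},\qquad0\le s\le s_{i+1}.
\end{equation}
As long as $s\le s_{i+1}$ and $\int_0^s\|v_{i+1}[\theta]\|_1d\theta\le1$, (\ref{3.3}) gives $\|v_{i+1}[s]\|_M\le C\eps_i\delta_i^{-5}$. Then $\|(v_{i+1}-v_i)[s]\|_1\le\eps_i\delta_i^{-0.02}$ by (\ref{3.10}). With Step 1, the integral is thus at most $\sum_{j<i}\delta_j^{1/2}+2\delta_i^{0.78}<1/2$. So this bound holds up to $s_{i+1}$, and the induction is complete.

\smallskip
Take $v:=v_n$, and put $\bar v_i[s]:=1_{\{s\le s_i\}}v_i[s]$. For $i\ge1$, (\ref{3.20}) and (\ref{3.21}) give
$$\int_0^{s_n}\|(\bar v_{i+1}-\bar v_i)[s]\|_0ds\le C\eps_i\big(\delta_i^{-0.01}L_i^2+s_{i+1}\delta_i^{0.48}\big)\le C\delta_i^{0.97}.$$
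The sum over $i\ge1$ is at most $C\delta^{1.067}$. By (\ref{3.19}), $\int_0^{s_1}\|(v_1-\zeta_0)[s]\|_0ds\le C\delta^{1.28}$. This proves (\ref{3.8}). The last assertion follows from (\ref{3.17}) and (\ref{3.18}) with $i=0$.
\end{proof}

To follow conditional laws given $X(1)$, we take two copies of $(Y(0),X,W)$ that share the value $X(1)$ and are conditionally independent given it. A prime marks the second copy. Put
$$S^u:=(Y^u(1),Y^u(1)')\in\R^{2(d-1)} .$$
Let $\Lambda_q(x,y,y')$ be the square matrix of size $2(d-1)$ whose block for the coordinates $(y_k,y'_k)$ is
\begin{equation}\label{3.22}
\begin{pmatrix}2q(x,y)^2&q(x,y)q(x,y')\\ q(x,y)q(x,y')&2q(x,y')^2\end{pmatrix}
\end{equation}
and whose other entries vanish. The next lemma says that the perturbation moves $S^u$ by a martingale step with covariance close to $\delta^2\Lambda_q$.

\begin{lemma}\label{lm3.4}
There is a function $\omega$, independent of $u$ and with $\omega(\delta)\to0$ as $\delta\to0$, for which the following holds. For small $\delta$ and any regular solution $u$, there are regular solutions $u^n$ and times $t_n\to1$ such that:

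\noindent
(i) $\sup_{t\le t_n}\|u^n(t)-u(t)\|_0\to0$, $\sup_{t\le t_n}|Y^{u^n}(t)-Y^u(t)|\to0$ in $L^\infty$, and $\sup_{t\le1}|Y^{u^n}(t)-Y^u(t)|\le C\delta$.

\noindent
(ii) For $D_n:=S^{u^n}-S^u$ and any random variable $\Xi$ of the two copies with $|\Xi|\le1$,
$$E[\Xi D_n]\to0,\qquad\limsup_{n\to\infty}\big|E\big[\Xi\{D_nD_n^{\top}-\delta^2\Lambda_q(X(1),S^u)\}\big]\big|\le\omega(\delta)\delta^2 .$$
\end{lemma}

\begin{proof}
Let $u^n:=u+v$ be given by Lemma \ref{lm3.3}, and let $t_n:=1-s_n$. By (\ref{3.2}) and (\ref{3.8}), $\sup_{t\le t_n}\|v(t)\|_0\to0$. Also $\int_{t_n}^1\|v(t)\|_0dt\le C\delta$. Gronwall's inequality on $[0,t_n]$ and on $[t_n,1]$ gives (i), after finitely many $n$ are discarded.

By (\ref{2.1}) and It\^o's formula, $u(t,X(t),Y^u(t))$ is a bounded martingale. Hence
$$E[Y^u(1)-Y^u(t)|\mathcal F_t]=(1-t)\,u(t,X(t),Y^u(t)),$$
and likewise for $u^n$. Put $H_n:=Y^{u^n}(1)-Y^u(1)$. By (i), $E[H_n|\mathcal F_t]\to0$ in $L^\infty$ for each $t\in(0,1)$. The $H_n$ are uniformly bounded and the $\mathcal F_t$, $t<1$, generate $\mathcal F_1$. So $H_n\to0$ weakly$^*$ in $L^\infty$. Conditioning $\Xi$ on either copy, we get $E[\Xi D_n]\to0$.

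For the second moments, define the uniformly bounded variables
$$\xi_n:=1_{A_1}(X(1))\int_0^{1/\delta}\psi_\theta\big(X(1-\ell^2\theta)/\ell\big)d\theta .$$
We show that, with a bound independent of $u$,
\begin{equation}\label{3.23}
\limsup_{n\to\infty}E\big|H_n-\delta\,q(X(1),Y^u(1))\,\xi_n\,e_k\big|=o(\delta),\qquad\delta\to0 .
\end{equation}
Below, $o_n(1)$ denotes bounded terms that tend to zero in probability as $n\to\infty$. By (\ref{3.8}) and (i),
$$H_n=\int_0^{s_1}\zeta_0[s]\big(X(1-s),Y^{u^n}(1-s)\big)ds+O(\delta^{1.05})+o_n(1).$$
Since $s_1\|\gamma_0\|_1\le C\delta^{0.8}$, replacing $Y^{u^n}(1-s)$ by $Y^u(1)$ costs $O(\delta^{1.8})+o_n(1)$. The function $h(1,\cdot)q$ is bounded and continuous, and $h$ is positive and continuous at $(1,X(1))$. So (\ref{3.1}) and (\ref{3.7}) turn the integral into
$$\frac\delta{\ell^2}\,q(X(1),Y^u(1))\,e_k\int_0^{s_1}\big(g_s*[1_{A_1}\psi(\cdot/\ell)]\big)(X(1-s))ds+o_n(1).$$

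Put $r:=\sqrt{s_1}\,\delta_1^{-0.005}$. The boundary of $A_1$ lies in $L_1\Z\pm p_1L_1$. Consider the event that $X(1)$ is within $2r$ of this last set, or that $\sup_{s\le s_1}|X(1-s)-X(1)|>r$. We have $L_1\to0$, $\nu_1$ is absolutely continuous, and $X$ is a mixture of Brownian bridges. So the upper limit of the probability of this event is at most $C\delta_1^{0.005}$. The variable in (\ref{3.23}) is bounded by $C\delta$, so the event contributes $o(\delta)$.

Outside the event, replacing $1_{A_1}$ by the constant $1_{A_1}(X(1))$ changes the integrand by at most $C\exp(-\delta_1^{-0.01}/2)$. Substitute $s=\ell^2\theta$. Since $s_1/\ell^2\ge\delta^{-0.2}/4$ and $\psi_\theta$ decays exponentially, we may change the upper limit to $1/\delta$. This proves (\ref{3.23}).

It remains to find the weak$^*$ limits of $\xi_n^2$ and $\xi_n\xi_n'$. For $T<1$, let $\mathcal G_T$ be generated by $X(1)$ and by both copies up to time $T$. Given $\mathcal G_T$, the processes $X$ and $X'$ are independent Brownian bridges on $[T,1]$. So $(X(1-\ell^2\theta)-X(1))/\ell$, $\theta\le1/\delta$, and its copy converge in conditional law to independent Brownian motions $B,B'$. Put $\Theta(z):=\int_0^{1/\delta}\psi_\theta(z+B(\theta))d\theta$, and define $\Theta'$ from $B'$. This is a bounded Lipschitz function of the path, uniformly in $z$. Hence, with $z=X(1)/\ell$,
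\begin{align*}
E[\xi_n^2|\mathcal G_T]&=1_{A_1}(X(1))\,G_1(z)+o_n(1),&G_1(z)&:=E[\Theta(z)^2],\\
E[\xi_n\xi'_n|\mathcal G_T]&=1_{A_1}(X(1))\,G_2(z)+o_n(1),&G_2(z)&:=E[\Theta(z)\Theta'(z)] .
\end{align*}
The function $1_{A_1}(x)G_j(x/\ell)$ has period $L_{n-1}\to0$, and $A_1$ is a union of $0$-cells. So it converges weakly$^*$ to the constant $\prod_{i\ge1}(1-2p_i)\int_0^1G_j$. The $\mathcal G_T$ generate the whole $\sigma$-field, and $\nu_1$ is absolutely continuous. Therefore $\xi_n^2$ and $\xi_n\xi'_n$ converge weakly$^*$ to these two constants.

We compute them in $L^2(0,1)$ by the Markov property. As $\delta\to0$,
\begin{align*}
\int_0^1G_1&\to2\iint_{0<\theta<\theta'}\langle\psi_\theta,\psi_{2\theta'-\theta}\rangle\,d\theta d\theta'=2\int_0^\infty\theta\|\psi_\theta\|_{L^2}^2d\theta,\\
\int_0^1G_2&\to\iint_{\theta,\theta'>0}\langle\psi_{2\theta},\psi_{2\theta'}\rangle\,d\theta d\theta'=\int_0^\infty\theta\|\psi_\theta\|_{L^2}^2d\theta .
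\end{align*}
By (\ref{3.6}) the two constants tend to $2$ and $1$. With (\ref{3.23}) and $|H_n|\le C\delta$, this proves (ii).
\end{proof}

Many such steps add up to a diffusion in an auxiliary time $\tau\in[0,1]$. A \emph{coefficient} is a triangular map $\sigma=(\sigma_2,\dots,\sigma_d)(\tau,x,y)$ with two properties. It vanishes for $x$ outside a compact subset of $O$. On each interval of some finite partition of $[0,1]$, it is smooth and bounded together with all its derivatives. Given a law $\rho$ for $(x,Z(0))$ and an independent Brownian motion $B$, consider
\begin{equation}\label{3.24}
dZ_k(\tau)=\sqrt2\,\sigma_k(\tau,x,Z(\tau))dB_k(\tau),\qquad k=2,\dots,d .
\end{equation}
Let $\rho[\sigma]$ be the law of $(x,Z(1))$, and put $Z^*:=\sup_\tau|Z(\tau)-Z(0)|$.

\begin{lemma}\label{lm3.5}
Let $u$ be a regular solution and $\sigma$ a coefficient, and start (\ref{3.24}) from $\rho^u$. For $T<1$ and $\eps>0$, there is a regular solution $\tilde u$ such that
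$$\sup_{t\le T}\|\tilde u(t)-u(t)\|_0\le\eps,\qquad\dd(\rho^{\tilde u},\rho^u[\sigma])\le\eps,$$
$$E\Phi\Big(\sup_{t\le1}|Y^{\tilde u}(t)-Y^u(t)|\Big)\le E\Phi(Z^*)+\eps\quad\hbox{for }\Phi(r)=\min(r,1)\hbox{ and }\Phi(r)=r^2 .$$
\end{lemma}

\begin{proof}
Fix an integer $N$. For $0\le i<N$, let the $i$th family consist of the $2N(d-1)$ functions
\begin{equation}\label{3.25}
N^{-1/2}\sigma_k(i/N,x,y)\cos(jy_k),\qquad N^{-1/2}\sigma_k(i/N,x,y)\sin(jy_k),
\end{equation}
where $2\le k\le d$ and $N<j\le2N$. Each is used as $q$ with its index $k$. For $i/N\le\tau<(i+1)/N$, let $\Lambda^N(\tau,\cdot)$ be the sum of the $\Lambda_q$ over this family. Its block for $(y_k,y'_k)$ is
\begin{equation}\label{3.26}
\begin{pmatrix}2\sigma_k^2&\sigma_k\sigma_k'R_N\\ \sigma_k\sigma'_kR_N&2\sigma_k'^2\end{pmatrix},\qquad R_N:=\frac1N\sum_{N<j\le2N}\cos j(y_k-y'_k).
\end{equation}
Here $\sigma_k$ and $\sigma'_k$ are the values at $(i/N,x,y)$ and $(i/N,x,y')$. The other entries vanish.

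Let $\delta$ be small, with $\delta^{-2}/N$ an integer. For $i=0,\dots,N-1$ in turn, run through the $i$th family $\delta^{-2}/N$ times. This gives a list $q_1,\dots,q_J$ with $J=2N(d-1)\delta^{-2}$. Starting from $u^{(0)}:=u$, let $u^{(j)}$ be one of the solutions that Lemma \ref{lm3.4} gives for $u^{(j-1)}$ and $q_j$. The same $\delta$, $C$ and $\omega$ serve at all steps, since they depend only on the finitely many functions (\ref{3.25}). Put $\tilde u:=u^{(J)}$ and $S_j:=S^{u^{(j)}}$. Let $S(\tau)$ be the piecewise linear path with $S(j/J)=S_j$. We take three successive limits of the law of $(X(1),S(\cdot))$, along subsequences.

\smallskip\noindent
\emph{First limit.} For each $j$, fix a sequence that is dense in the unit ball of the continuous functions of $(X(1),S_0,\dots,S_{j-1})$ vanishing at infinity. Let $m$ be an integer. At step $j$, choose $n$ so large that:
\begin{itemize}
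\item $t_n\ge T$ and $(1-t_n)\sup_t(\|u^{(j-1)}(t)\|_0+\|u(t)\|_0)\le1/m$;
\item the two quantities that tend to zero in Lemma \ref{lm3.4}, (i) are at most $1/m$;
\item Lemma \ref{lm3.4}, (ii) holds up to $1/m$ for the first $m$ functions $\Xi$ of the sequence.
\end{itemize}
Then $\sup_{t\le T}\|\tilde u(t)-u(t)\|_0\le J/m$. Put $V_j:=Y^{u^{(j)}}-Y^u$. Before the time $t_n$ of step $j$ we have $|V_j|\le|V_{j-1}|+1/m$, and after it $|V_j|\le|V_{j-1}(1)|+1/m+C\delta$. By induction,
\begin{equation}\label{3.27}
\sup_{t\le1}|Y^{\tilde u}(t)-Y^u(t)|\le\max_{j\le J}|V_j(1)|+C\delta+J/m .
\end{equation}
Let $m\to\infty$. Under any limit law, the $S_j-S_{j-1}$ are martingale differences bounded by $C\delta$, for the filtration of $X(1)$ and the $S_j$. Their conditional covariances differ from $\delta^2\Lambda_{q_j}(X(1),S_{j-1})$ by at most $C\omega(\delta)\delta^2$ in $L^1$.

\smallskip\noindent
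\emph{Second limit.} Let $\delta\to0$. Burkholder's inequality gives $E|S(\tau)-S(\tau')|^4\le C|\tau-\tau'|^2$. So the laws are tight, and $\sup_\tau|S(\tau)-S(0)|$ is bounded in $L^4$. One run through a family lasts a time $\delta^2$ and moves $S$ by $O(\delta)$. Expand a function $f\in C_b^3$ to second order at each step. The total error is $O(\omega(\delta)+\delta)$ in $L^1$. Hence, in the limit,
$$f(S(\tau))-\frac12\int_0^\tau\operatorname{tr}\big(\Lambda^N(r,X(1),S(r))D^2f(S(r))\big)dr$$
is a martingale. That is, $S-S(0)$ is a continuous martingale with bracket $\int\Lambda^Nd\tau$.

\smallskip\noindent
\emph{Third limit.} Let $N\to\infty$. The $\Lambda^N$ are uniformly bounded. So the martingales and their brackets are jointly tight, and the $L^4$ bound is uniform. We have $|R_N|\le1$, and $R_N\to0$ locally uniformly on $\{y_k-y'_k\notin2\pi\Z\}$. By (\ref{3.26}), the brackets of a limit $S=(Z,Z')$ are
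$$d\langle Z_k\rangle=2\sigma_k^2d\tau,\qquad d\langle Z'_k\rangle=2\sigma_k'^2d\tau,\qquad d\langle Z_k,Z'_k\rangle=c_kd\tau,$$
where $|c_k|\le|\sigma_k\sigma_k'|1_{\{Z_k-Z'_k\in2\pi\Z\}}$. Those of different indices vanish. Here $\sigma_k$ and $\sigma_k'$ are evaluated along $Z$ and $Z'$. Because of the factor $2$ in (\ref{3.22}),
$$d\langle Z_k-Z'_k\rangle=2(\sigma_k^2+\sigma_k'^2-c_k)d\tau\ge2|c_k|d\tau .$$
By the occupation time formula, the left side does not charge $\{Z_k-Z_k'\in2\pi\Z\}$. Hence $c_k=0$. So $Z$ and $Z'$ solve (\ref{3.24}) with $x=X(1)$ and independent Brownian motions. By uniqueness in law, they are conditionally independent given $X(1)$.

\smallskip
A diagonal choice now gives a sequence of solutions $\tilde u$ along which $(X(1),S(\cdot))$ converges in law to $(X(1),Z,Z')$. By (\ref{3.27}) and the $L^4$ bounds, we can make the first and third inequalities of the lemma hold along it.

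For a bounded Lipschitz $f$, put $F(x):=\int f\,d(\rho^u[\sigma])_x$. Then
$$\int\Big(\int f\,d\rho^{\tilde u}_x-F(x)\Big)^2\nu_1(dx)=E\big[\{f(Y^{\tilde u}(1))-F(X(1))\}\{f(Y^{\tilde u}(1)')-F(X(1))\}\big].$$
The law of $X(1)$ is fixed, so $F$ can be approximated in $L^1(\nu_1)$ by continuous functions and the right side passes to the limit. The limit is zero by conditional independence. Using a countable convergence determining family of functions $f$, we get $\dd(\rho^{\tilde u},\rho^u[\sigma])\to0$.
\end{proof}

\begin{remark}\label{rk3.1}
Lemmas \ref{lm3.2}--\ref{lm3.5} hold on the cylinder, for periodic $\sigma$ and for periodic $q$ with mean zero in $y$. Indeed, periodicity and mean zero are preserved by $Q_{s,r}$, by (\ref{3.16}), and by (\ref{2.1}), whose quadratic term is then $\partial_y(u^2/2)$. The only change is that we subtract from each function (\ref{3.25}) its mean in $y$. This mean is $O(N^{-5/2})$, so $\Lambda^N$ changes by $O(N^{-2})$.
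\end{remark}

The last two lemmas show that the diffusions (\ref{3.24}) can lead any absolutely continuous law with first marginal $\nu_1$ towards $\nu$. We begin with a single coordinate. The total variation norm is denoted by $\|\cdot\|_{TV}$.

\begin{lemma}\label{lm3.6}
Let $2\le k\le d$, and write the points of $\R^k$ as $(w,r)\in\R^{k-1}\times\R$. Let $\rho,\rho'$ be probability densities on $\R^k$ with the same marginal in $w$, with first marginal $\nu_1$, and with $\iint|r|\rho'<\infty$. Put $F(w,r):=\int_{-\infty}^r\rho(w,r')dr'$, and define $F'$ from $\rho'$ in the same way. Let $R'\ge1$, $\eta>0$ and
\begin{equation}\label{3.28}
\kappa:=\int\Big\{\int_{-R'}^{R'}|F-F'|dr+\int(|r|-R')^+\rho'\,dr\Big\}dw .
\end{equation}
Then there is a coefficient $\sigma$, with $\sigma_j=0$ for $j\ne k$, such that $\|\rho[\sigma]-\rho'\|_{TV}\le\eta$ and
$$P(Z^*\ge a)\le\rho(|r|>R-1)+\frac{8R\kappa+\eta}{a^2},\qquad0<a\le1\le R\le R' .$$
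\end{lemma}

\begin{proof}
Convolve $\rho$ and $\rho'$ with a narrow Gaussian density on $\R^k$. This changes $\kappa$, and both measures in total variation, as little as we wish. So we may assume that they are smooth and positive, and that $\{x\in O\}$ has mass close to $1$.

The term in braces in (\ref{3.28}) is now continuous in $w$. Let $c(w)$ be a smooth, strictly larger function with $\int c\,dw$ close to $\kappa$, and put
$$G(w,r):=c(w)+\int_0^r(F'-F)(w,r')dr' .$$
Then $\partial_r^2G=\rho'-\rho$, and $G\le2c$ for $|r|\le R'$. Since the marginals in $w$ agree,
$$-\int_r^\infty\rho'(w,r')dr'\le(F'-F)(w,r)\le\int_{-\infty}^r\rho'(w,r')dr' .$$
Using the left inequality for $r>R'$ and the right one for $r<-R'$, we see that $G>0$ everywhere. Moreover, $\int|F-F'|dw\to0$ as $|r|\to\infty$, and hence $\int G\,dw=o(|r|)$.

Choose $\chi\in C_c^\infty(O\times\R^{k-2};[0,1])$ equal to $1$ on a set of mass close to $1$. Choose $\chi_0\in C_c^\infty(\R;[0,1])$ equal to $1$ on $[-1,1]$. For $L\ge R'$, put
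$$\rho_\tau:=\rho+\tau\chi(w)^2(\rho'-\rho),\qquad\sigma_k:=\chi(w)\chi_0(r/L)\sqrt{G/\rho_\tau}.$$
Then
$$\partial_\tau\rho_\tau-\partial_r^2(\sigma_k^2\rho_\tau)=\chi^2\,\partial_r^2\big[(1-\chi_0(r/L)^2)G\big].$$
By the two estimates at infinity, the $L^1$ norm $e_L$ of the right side tends to zero as $L\to\infty$. Test this equation with solutions of the backward Kolmogorov equation of (\ref{3.24}). This shows that the law of the diffusion at time $\tau$ is within $e_L$ of $\rho_\tau$ in total variation. The first assertion follows.

On $\{|r|\le R'\}$, the function $\sigma_k$ is bounded independently of $L$. Stop $Z_k$ when it has moved by $a$. Then, as $L\to\infty$, uniformly in $a$ and $R$,
\begin{align*}
a^2P(Z^*\ge a,\ |Z_k(0)|\le R-1)&\le2E\int_0^1\sigma_k^21_{\{|Z_k|\le R\}}d\tau\\
&\le2\iint_{|r|\le R}G+o(1)\le8R\int c\,dw+o(1).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lm3.7}
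Assume also (A2). For each $\eps>0$ there is $\eta(\eps)>0$ with the following property. For any absolutely continuous $\rho\in\mathcal P(\R^d)$ with first marginal $\nu_1$, and any $\eta'>0$, there is a coefficient $\sigma$ with $\dd(\rho[\sigma],\nu)<\eta'$. If $\dd(\rho,\nu)<\eta(\eps)$, it can be chosen so that $E\min(Z^*,1)<\eps$.
\end{lemma}

\begin{proof}
Let $\rho^n$ be a sequence of such measures and let $0<\eta_n\to0$. We construct $\sigma^n$ with $\dd(\rho^n[\sigma^n],\nu)\le C\eta_n$, in such a way that $Z^*\to0$ in probability if $\dd(\rho^n,\nu)\to0$. This gives the first assertion, and the second follows by contradiction.

\smallskip\noindent
\emph{Construction.} Convolutions here act in $y$ only. Put $\nu^n:=\nu*g_{\eta_n^2}$, so that $\dd(\nu^n,\nu)\le C\eta_n$. Put $\lambda^n_1:=\rho^n*g_{\theta_n}$ with $\theta_n:=\dd(\rho^n,\nu)+1/n$. This convolution is produced by a coefficient that depends only on $x$, except on an event of probability at most $\eta_n$.

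Let $2\le k\le d$. Suppose that $\lambda^n_{k-1}$ is absolutely continuous and agrees with $\nu^n$ on the first $k-1$ coordinates. Apply Lemma \ref{lm3.6} to the laws of the first $k$ coordinates under $\lambda^n_{k-1}$ and $\nu^n$, with $\eta=\eta_n$ and with $R'=R'_n$ chosen below. Run the resulting diffusion from $\lambda^n_{k-1}$. The final law is absolutely continuous, since (\ref{3.24}) generates a flow of diffeomorphisms. Replace its law of the first $k$ coordinates by that of $\nu^n$, and keep an absolutely continuous version of the conditional law of the others. Call the result $\lambda_k^n$. The replacement costs at most $\eta_n$ in total variation.

In the end $\lambda^n_d=\nu^n$. Let $\sigma^n$ be the concatenation of the $d$ stages, rescaled to the time interval $[0,1]$. Then $\|\rho^n[\sigma^n]-\nu^n\|_{TV}\le C\eta_n$.

\smallskip\noindent
\emph{The displacement.} Suppose that $\dd(\rho^n,\nu)\to0$. For $\lambda\in\mathcal P(\R^d)$, let $F_k^\lambda(r|w)$ be the conditional distribution function of the $k$th coordinate given the first $k-1$ coordinates $w$. Consider the functionals
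$$e(\lambda):=\int_{-R}^R\int|F^\lambda_k(r|w)-\varphi(w,r)|\,d\lambda\,dr,$$
where $2\le k\le d$, $R>0$, and $\varphi$ is bounded and Lipschitz. Call a sequence $\lambda^n$ \emph{good} if $\lambda^n\to\nu$ weakly and $\limsup_ne(\lambda^n)\le e(\nu)$ for every such $e$. Goodness is preserved by two operations.

(a) A change that tends to zero in total variation. Indeed, the inner integral is the total variation of $\lambda(dw,\,y_k\le r)-\varphi(w,r)\lambda(dw)$.

(b) A triangular map that depends on an independent noise, with displacement tending to zero in probability. To see this, let $(w,y_k)$ and $(\tilde w,\tilde y_k)$ be the random coordinates before and after the map. Given $w$, the variable $\tilde w$ is independent of $y_k$. So $P(y_k\le r|\tilde w)=E[F^\lambda_k(r|w)|\tilde w]$, and Jensen's inequality gives
$$e(\tilde\lambda)\le e(\lambda)+E\min(2R,|\tilde y_k-y_k|)+\int_{-R}^RE|\varphi(\tilde w,r)-\varphi(w,r)|dr .$$

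By (b), the sequences $\nu^n$ and $\nu*g_{\theta_n}$ are good. Since
$$\|\lambda_1^n-\nu*g_{\theta_n}\|_{TV}\le C\theta_n^{-1/2}\dd(\rho^n,\nu)\to0,$$
the sequence $\lambda^n_1$ is good by (a). The displacement of the first stage tends to zero.

Suppose that $\lambda^n_{k-1}$ is good. For fixed $R'$, the first part of $\kappa$ in (\ref{3.28}) is at most $e(\lambda^n_{k-1})+e(\nu^n)$, where $e$ is taken with $R=R'$. Its upper limit is at most $2e(\nu)$, which is arbitrarily small for a suitable $\varphi$. By (A2), the second part of $\kappa$ tends to zero as $R'\to\infty$, uniformly in $n$. So we can choose $R'_n\to\infty$ with $\kappa\to0$. The $\lambda^n_{k-1}$ are tight, and Lemma \ref{lm3.6} shows that the displacement of the $k$th stage tends to zero in probability. By (b) and (a), $\lambda^n_k$ is good.

By induction, the displacements of all stages tend to zero. The replacements change probabilities by at most $C\eta_n$. Hence $Z^*\to0$ in probability.
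\end{proof}

\section{Proof of main results}\label{sec:4}

The lemmas fit together as follows. Lemma \ref{lm3.5} lets us run a driftless triangular diffusion on the terminal law of a KRP. The new process is again a KRP, and its drift is almost unchanged until a time as close to $1$ as we like. Lemma \ref{lm3.7} provides a diffusion that brings the terminal law close to $\nu$. We repeat this infinitely often. The drifts converge before time $1$ because the changes occur later and later. The paths converge up to time $1$ because the later diffusions have little to correct.

\begin{proof}[Proof of Proposition \ref{pp2.1}]
We treat both cases together, with $T=1$ in the second. Fix $k\ge2$ and put
$$\Psi(t,x,y_2,\dots,y_k):=\int_0^{y_k}u_k(t,x,y_2,\dots,y_{k-1},r)dr .$$
For $j<k$, the function $u_j$ does not depend on $y_k$. Integrating the equation for $u_k$ in $y_k$, we get
$$\partial_t\Psi+\frac12\Delta\Psi+b_1\partial_x\Psi+\sum_{2\le j<k}u_j\partial_{y_j}\Psi+\frac12u_k^2=c,\qquad c:=\frac12(\partial_{y_k}u_k+u_k^2)\Big|_{y_k=0}.$$
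The function $c$ is bounded and depends only on $t$ and the first $k-1$ coordinates.

Let $V$ be a competitor with finite energy, and put $\bar V:=(V_1,\dots,V_{k-1})$. We check that the law of $(V(0),\bar V(\cdot))$ does not depend on the competitor. On $[t_0,T)$, $t_0>0$, the equation for $V_1$ has a smooth drift. So, given the past at $t_0$, the process $V_1$ has the transition probabilities (\ref{3.1}) and is independent of the later increments of $B_2,\dots,B_k$. In particular, $V_1(t)$ has a conditional density proportional to $h(t,z)g_{t-t_0}(z-V_1(t_0))$. Let $t_0\downarrow0$. By reverse martingale convergence, given $V(0)$, the process $V_1$ is the h-path process started at $V_1(0)$ and is independent of $B_2,\dots,B_k$. The other coordinates of $\bar V$ are then determined pathwise, since $u$ is Lipschitz in $y$.

We have $|\Psi|\le C|y_k|$, and $\sup_t|V_k(t)|$ is integrable by (A2). So the local martingale in It\^o's formula has an integrable supremum, and
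$$E\Psi(T,V(T))-E\Psi(t_0,V(t_0))=E\int_{t_0}^T\Big\{c(t,\bar V)+\frac12\beta^2-\frac12(\beta-u_k(t,V))^2\Big\}dt .$$
For $T=1$ we used the continuity of $u$ on $\{1\}\times O\times\R^{d-1}$. As $t_0\downarrow0$, the difference between $E\Psi(t_0,V(t_0))$ and $E\Psi(t_0,\bar V(t_0),V_k(0))$ tends to zero. The latter, the term $E\Psi(T,V(T))$, and the integral of $c$ are the same for all competitors. Comparing with $(X,Y^u)$, we obtain
$$E\int_0^T\beta^2dt=E\int_0^Tu_k(t,X,Y^u)^2dt+E\int_0^T(\beta-u_k(t,V))^2dt .$$
So $(X,Y_2^u,\dots,Y^u_k)$ is a minimizer with finite value. Any minimizer has $\beta=u_k(t,V)$, and therefore has the same law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2.1}]
Choose times $T\le T_0<T_1<\cdots$ tending to $1$. Given a regular solution $u^j$, apply Lemma \ref{lm3.7} to the absolutely continuous law $\rho^{u^j}$. Then apply Lemma \ref{lm3.5} to the resulting coefficient, and call the new solution $u^{j+1}$. We can arrange that, for $j\ge0$,
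\begin{gather}
\sup_{t\le T_j}\|u^{j+1}(t)-u^j(t)\|_0\le2^{-j-1}\eps,\label{4.1}\\
\dd(\rho^{u^{j+1}},\nu)<\min\{2^{-j-1},\eta(2^{-j-1})\}.\label{4.2}
\end{gather}
For $j\ge1$, (\ref{4.2}) at the previous step allows us to require in addition that
\begin{equation}\label{4.3}
E\min\Big(\sup_{t\le1}|Y^{u^{j+1}}(t)-Y^{u^j}(t)|,\ 1\Big)\le2^{1-j}.
\end{equation}

By (\ref{4.1}), the $u^j$ converge to a triangular field $u$, uniformly on $(0,T']\times\R^d$ for each $T'<1$. By Lemma \ref{lm3.2}, (i) and interpolation, all derivatives in $y$ converge in the same way. This proves (i). The limit solves (\ref{2.1}) in the sense of distributions, and it is smooth by interior parabolic regularity.

By (\ref{4.3}), the series $\sum_j\sup_t|Y^{u^{j+1}}-Y^{u^j}|$ converges almost surely. So the $Y^{u^j}$ converge uniformly on $[0,1]$ to a continuous process $Y$. It satisfies (\ref{2.2}) for $t<1$, and hence extends $Y^u$. By (\ref{4.2}), the law of $(X(1),Y(1))$ is $\nu$. Now (ii) and (iii) follow from Proposition \ref{pp2.1}.

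Finally, take $\eps=1/3$ and $u^0\equiv ne_2$ for $n=1,2,\dots$. The resulting drifts are distinct continuous functions. For $0<t<1$, the law of $(X(t),Y^u(t))$ is equivalent to Lebesgue measure, by Girsanov's theorem. So the law of the process determines $u$, and the laws are distinct.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2.2}]
Since $u$ has mean zero in $y$, the function $\Psi$ above is periodic. So the proof of Proposition \ref{pp2.1} applies to marginals on the cylinder. By Remark \ref{rk3.1}, it remains to replace Lemma \ref{lm3.7}. Let $\rho\in\mathcal P(\R\times\T)$ be absolutely continuous with first marginal $\nu_1$, and let $0<\theta<1/2$. We find a periodic coefficient $\sigma$ such that, with an absolute constant $C$,
\begin{equation}\label{4.4}
\dd(\rho[\sigma],\nu)\le C\theta,\qquad E[(Z^*)^2]\le C\{\dd(\rho,\nu)+\theta\}.
\end{equation}

By mollification, choose smooth functions $a,a'$ on $\R\times\T$ that are probability densities in $y$ for each $x$ and satisfy
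$$\int\|a(x,\cdot)-\rho_x\|_{TV}\,\nu_1(dx)\le\theta^2,\qquad\int d_{BL}(a'(x,\cdot),\nu_x)\,\nu_1(dx)\le\theta .$$
Put $f:=(1-\theta)a+\theta/(2\pi)$ and $f':=(1-\theta)a'+\theta/(2\pi)$. The Green function of $\partial_y^2$ on $\T$ is Lipschitz. So the solution of $\partial_y^2G=f'-f$ with mean zero is bounded by $Cd_{BL}(f(x,\cdot),f'(x,\cdot))$. Adding a smooth function of $x$, we get a solution with
$$0<G(x,y)\le Cd_{BL}(f(x,\cdot),f'(x,\cdot))+\theta .$$
Choose $\chi\in C_c^\infty(O;[0,1])$ with $\nu_1(\chi\ne1)\le\theta$, and put
$$f_\tau:=f+\tau\chi^2(f'-f),\qquad\sigma:=\chi\sqrt{G/f_\tau}.$$
Then $\partial_\tau f_\tau=\partial_y^2(\sigma^2f_\tau)$. So the diffusion started from $f$ has density $f_\tau$ at time $\tau$, and the first bound of (\ref{4.4}) follows. Moreover, $\sigma^2\le C/\theta$ and $\rho_x\le2f(x,\cdot)+|\rho_x-a(x,\cdot)|$. Doob's inequality gives
$$E[(Z^*)^2]\le8E\int_0^1\sigma^2d\tau\le16\iint G\,dy\,\nu_1(dx)+C\theta,$$
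which proves the second bound.

Now construct the $u^j$ as before, using (\ref{4.4}) and Lemma \ref{lm3.5} with $\Phi(r)=r^2$. For any $\eps'>0$ we obtain (\ref{4.1}), together with $\dd(\rho^{u^{j+1}},\nu)\le4^{-j-1}\eps'$ and
$$E\sup_{t\le1}|Y^{u^{j+1}}(t)-Y^{u^j}(t)|^2\le C\,\dd(\rho^{u^j},\nu)+4^{-j}\eps',\qquad j\ge0 .$$
Properties (i)--(iii) follow as in Theorem \ref{thm2.1}. Summing the $L^2$ norms gives (\ref{2.3}) for small $\eps'$.

To get infinitely many processes, start from the distinct regular solutions
$$u^0=\partial_y\log\big(1+\alpha e^{-(1-t)/2}\cos y\big),\qquad|\alpha|<1 .$$
For any finite set of values of $\alpha$, the resulting drifts are distinct when $\eps$ is small.
\end{proof}

\appendix
\section{Proofs of Example \ref{ex2.2} and Lemmas \ref{lm3.1}--\ref{lm3.2}}

\begin{proof}[Proof of Example \ref{ex2.2}]
Here $b_1=0$. So a competitor has $V_1=B_1$ and $V_2(1)=\int_0^1\beta\,dt+B_2(1)$. If its energy is finite, then
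\begin{align*}
E[V_2(1)\cos(NV_1(1))]&=E\int_0^1\beta(t)e^{-N^2(1-t)/2}\cos(NB_1(t))dt\\
&\le\frac1N\Big(E\int_0^1\beta^2dt\Big)^{1/2}.
\end{align*}
The left side equals $\sum_j2^{-j/2}\int\cos(2^jx)\cos(Nx)g_1(x)dx$, and all terms are positive. For $N=2^j$, the $j$th term is at least $N^{-1/2}/2$. This is a contradiction for large $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm3.1}]
(i) We use the convexity argument of \cite[Lemmas 3.1--3.2]{MF}. We have $\nu_1=\hat h\,{\bf n}_1$ with $\hat h(z):=\int g_1(z-x){\bf n}_0(dx)\in(0,\infty]$. So $\hat h$ is finite almost everywhere on $O$. Since $e^{z^2/2}\hat h(z)$ is convex, $\hat h$ is finite and continuous on $O$. Let $h(1,\cdot)$ be the density of $\nu_1$ divided by $\hat h$ on $O$, and zero elsewhere. There is an $x_0$ with $h(0,x_0)<\infty$. The other assertions follow from (\ref{1.1}) by comparing the Gaussian kernels with $g_1(z-x_0)$.

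(ii) Stop $X$ when its distance from $\Sigma$ first equals $r/2$. The closed interval of radius $r/2$ around the stopped position lies in $K^{2\varrho}$. To visit $\Sigma$, the process must reach an endpoint of this interval. The function $h$ is bounded above and below on $[1/2,1]\times K^{2\varrho}$. So, until that moment, the law of $X$ has a density at most $C$ with respect to Wiener measure. For Brownian motion, the probability in question is at most $2e^{-r^2/(8s)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm3.2}]
Let $a$ and $w$ be regular fields and let $F$ be bounded. Suppose that
$$\partial_tw+\tfrac12\Delta w+b_1\partial_xw+(a\cdot\nabla)w+F=0 .$$
Apply It\^o's formula along the diffusion with drift $(b_1,a)$, started at any point. Its first coordinate ends in $O$, and we get
\begin{equation}\label{A.1}
|w[s]|_*\le Q_{s,r}|w[r]|_*+\int_r^sQ_{s,\theta}|F[\theta]|_*\,d\theta .
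\end{equation}
The three estimates follow from (\ref{A.1}) and Gronwall's lemma, with the following choices.
\begin{itemize}
\item For (\ref{3.2}), take $w=v$, $a=u+v$ and $F=(v\cdot\nabla)u$.
\item For (\ref{3.3}), take $w=\partial_y^\alpha v$, $|\alpha|\le m$, and $a=u+v$. Leibniz's rule and the Landau--Kolmogorov inequality give $\|F\|_0\le C_m(\|u\|_{m+1}+\|v\|_1)\|v\|_m$.
\item For (\ref{3.4}), take $w=u-\hat u$, $a=u$ and $F=(w\cdot\nabla)\hat u-R$.
\end{itemize}
Uniqueness in (i) follows from (\ref{3.2}).

For existence, let $P_{t,r}$ be the transition operator of $(X,Y(0)+W)$. It is a contraction for $\|\cdot\|_m$, and $\|P_{t,r}f\|_{m+1}\le C(r-t)^{-1/2}\|f\|_m$. For a datum $f$, Picard iteration in $\|\cdot\|_1$ solves
$$u(t)=P_{t,1}f+\int_t^1P_{t,r}[(u\cdot\nabla)u(r)]dr$$
for $t$ near $1$, and it preserves triangularity. By Lemma \ref{lm3.1}, $u$ attains its datum continuously on $O\times\R^{d-1}$. The field $hu$ solves the backward heat equation with source $h(u\cdot\nabla)u$. So $u$ is smooth by interior regularity and solves (\ref{2.1}). As in (\ref{A.1}), $\|u(t)\|_0\le\|f\|_0$. For $t<T\le1$ and $m\ge0$,
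$$\|u(t)\|_{m+1}\le\frac{C\|u(T)\|_m}{\sqrt{T-t}}+C_m\int_t^T\frac{\|u(r)\|_m\|u(r)\|_{m+1}}{\sqrt{r-t}}dr,$$
and the first term may be replaced by $\|u(T)\|_{m+1}$. Apply the singular Gronwall lemma \cite[Lemma 7.1.1]{He} and use induction on $m$, with difference quotients to justify the higher derivatives. The second form, with $T=1$, bounds all norms and extends $u$ to $(0,1)$. The first form, with $T$ decreased slightly at each step, gives the bound stated in (i).
\end{proof}

\end{document}
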